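# Identification of context-sensitive probabilistic Boolean networks with perturbations from a single time-series

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic Boolean network (PBN) that draws new predictor functions at every step is statistically equivalent to a dynamic Bayesian network (DBN), and many different PBNs are equivalent to the same DBN. We show that this ambiguity disappears as soon as the functions persist in time. We consider context-sensitive PBNs in which a new network is drawn with probability $0<q<1$ at each step, and each updated gene is flipped with probability $0<p<1/2$. The stationary law of the observed time-series determines all predictor functions and their joint selection probabilities, without any genericity assumption.

Suppose further that $p$ and $q$ are known and that each of the $n$ genes has boundedly many regulators and targets. Then one time-series of length $O(\log n)$, started anywhere, suffices to estimate the joint selection probabilities of every bounded set of genes to any fixed accuracy. The order $\log n$ is optimal and the running time is polynomial in $n$, but the constant and the exponent are not explicit. For sufficiently slow switching we give an explicit algorithm, polynomial also in the inverse accuracy, that needs no bound on the number of targets.

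**Keywords:** Gene regulatory networks; Probabilistic Boolean networks; Dynamic Bayesian networks; Identifiability

## 1. Introduction

Rule-based models of gene regulation are meant to say how a gene is controlled, and not only how likely it is to be expressed. A PBN [2] gives each gene several Boolean predictor functions, among which the cell chooses at random. Such a model is useful for discovery only if its functions can be inferred from measurements.

Lähdesmäki, Hautaniemi, Shmulevich and Yli-Harja [1] proved that PBNs and a subclass of DBNs represent the same distributions, and proposed to learn a PBN by learning a DBN and converting it. They also identified two obstacles. First, the conversion is one-to-many, so that entirely different regulatory rules can explain the same data. Second, the context-sensitive PBN [3,4], in which a selected network stays in force for a random time, corresponds to a DBN with hidden nodes. There the standard learning tool, expectation-maximization, has no global guarantee.

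For a single Boolean network of bounded indegree, $O(\log n)$ random input–output pairs suffice for identification [5]. For PBNs that select anew at each step, identification from samples is possible for restricted classes of functions [6,7]. The closest earlier work on the context-sensitive model is that of Marshall et al. [8], who cut one long time-series into segments, fit a Boolean network to each, and evaluate the procedure by simulation. We know of no general identifiability theorem or learning guarantee for this model.

Results on hidden Markov and Markov switching models [9–12] do not provide one. They give equivalence criteria, or they assume generic parameters, rank conditions or other families of distributions. A PBN is highly non-generic. Many of its constituent networks agree on any given state, their number may exceed the number of states, and the hidden network influences the very inputs on which it is later observed.

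In this study we show that the hidden context, which caused the second obstacle, removes the first. Throughout, perturbations flip the updated values, $0<p<1/2$ and $0<q<1$.

- Every finite context-sensitive PBN, independent or dependent, is determined by the stationary law of its time-series (Theorem 2).
- For known $p,q$ and bounded in- and outdegree, the selection probabilities can be learned to any fixed accuracy from $O(\log n)$ time points (Theorem 7). This holds even if $q$ is close to one, and it needs no assumption on the mixing time or the number of constituent networks.
- For known $p,q$, indegree at most $K$ and $q\le p^{2K}/20$, an explicit polynomial-time algorithm estimates the probabilities of whole networks (Theorem 8).

Several ideas are borrowed. Spans of conditional distributions are a classical tool for hidden Markov models [9]. That temporal correlation can make learning easier was shown for Markov random fields in [13]. We use local limits in the manner of [14], and the signed weights in Section 5.4 resemble probabilistic error cancellation [15].

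Section 2 defines the model. Sections 3 and 4 treat finite and infinite networks, respectively, and Section 5 derives the learning results. Section 6 lists their benefits and Section 7 their limitations.

## 2. Network models

### 2.1. Context-sensitive PBNs

Each gene $i$ has a finite parent set $\mathrm{Pa}(i)$. By convention it contains $i$, possibly as a fictitious variable. For a set $A$ of genes, let $A^+=\bigcup_{i\in A}\mathrm{Pa}(i)$. A network has *degree at most $K$* if each parent set has at most $K$ elements and each gene lies in at most $K$ parent sets.

A *realization* $f=(f_i)$ assigns to each gene a Boolean function of its parents. The selection probabilities form an arbitrary distribution $\nu$ on realizations, and $\nu(\theta)$ denotes the integral of a function $\theta$. Independent PBNs correspond to product distributions.

At each time $t$ a *switch* occurs with probability $q$. If it does, $F(t)$ is drawn afresh from $\nu$, and otherwise $F(t)=F(t-1)$. The state is then updated by

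$$X(t)=F(t)\big(X(t-1)\big)\oplus\gamma(t), \tag{1}$$

where the perturbations $\gamma_i(t)$ are independent and equal to one with probability $p$. Only $X$ is observed. This is the gene-wise form of perturbation, as in [16]. It differs from Eq. (19) of [1], in which a perturbation suspends the whole update.

An *entry* is a pair $e=(g,a)$ of a gene and a configuration of its parents. It is *random* if $f_g(a)$ is not $\nu$-almost surely constant. Let $\varphi_e(f)$ be the probability that $g$ keeps its value at input $a$. Thus $\varphi_e(f)=1-p$ if $f_g(a)=a_g$, and $\varphi_e(f)=p$ otherwise.

We use three elementary facts.

**(F1)** Given all realizations and all states before time $t$, any prescribed values of $m$ genes at time $t$ have probability at least $p^m$.

**(F2)** Since $p\ne1/2$, for each function $h$ on $\{0,1\}$ there is a function $\hat h$ with $\mathrm E\,\hat h(u\oplus\gamma_g(t))=h(u)$ for $u=0,1$. Consider an expectation in which the input of $g$ at time $t-1$ is $a$ and no other factor depends on $\gamma_g(t)$. There, any function of $F_g(t)(a)$ can be replaced by a function of $X_g(t)$.

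**(F3)** If the realization stays equal to $f$ for $s$ steps, a majority vote among the outputs of $g$ that follow input $a$ returns $f_g(a)$ except with probability $\eta(s)\to0$. By (F1), this is uniform in $f$ and in the initial state when the indegree is bounded.

### 2.2. Time-series in context-sensitive PBNs

Let $(F(t),X(t))_{t\in\mathbb Z}$ be stationary. Then $F(t)$ has law $\nu$.

A *partial state* $\xi$ assigns values to a finite set $\operatorname{dom}\xi$ of $|\xi|$ genes. A *path* of length $L$ is a sequence $w=(w_0,\dots,w_L)$ of partial states with $\operatorname{dom}w_{t-1}\supseteq(\operatorname{dom}w_t)^+$. Let $Q_w(f)$ be the probability of following $w$ from $w_0$ when the realization is held at $f$.

A *history* $H$ is an event prescribing finitely many values $X_i(t)$ with $t\le0$. It *ends in* $\xi$ if it prescribes at least $\xi$ at time $0$. Define a measure on realizations by

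$$\mu_H(\theta)=\mathrm E[1_H\,\theta(F(1))].$$

It is additive in $H$, and $\mu_H\ge q\Pr\{H\}\,\nu$.

Let $w$ have length one and let $H$ end in $w_0$. We write $Hw$ for the history obtained by moving $H$ one step into the past and prescribing $w_1$ at time $0$. Then

$$\mathrm E[1_{Hw}\,\theta(F(0))]=\mu_H(Q_w\theta), \tag{2}$$

$$\mu_{Hw}(\theta)=(1-q)\,\mu_H(Q_w\theta)+q\Pr\{Hw\}\,\nu(\theta). \tag{3}$$

Put $\sigma=p(1-p)$, so that $\varphi_e^2=\varphi_e-\sigma$. Suppose that $w_0$ extends $a$ and that $w_1$ gives $g$ the value $a_g$. If $\bar w$ is $w$ with this last value flipped, then

$$Q_w\,\varphi_e=(1-\sigma)Q_w-\sigma Q_{\bar w}. \tag{4}$$

## 3. Relationships between finite PBNs and their time-series

Switches are not observed, so no history guarantees that the current realization has just been drawn. We show that a signed combination of histories does.

### 3.1. Subspaces carried by the transitions

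Let $I\neq\emptyset$ and $J\supseteq I^+$ be finite sets of genes. Let $\Omega$ be a finite set, each member of which carries predictor functions $f_i$, $i\in I$, and a perturbation probability $p\in(0,1/2)$. Assume that the members do not all carry the same data.

For $z,z'\in\{0,1\}^J$, let $Q_{zz'}\in\mathbb R^\Omega$ list the probabilities, under the members of $\Omega$, that the genes of $I$ move to their values in $z'$ from the state $z$. Vectors are multiplied coordinatewise. Suppose that subspaces $V_t(z)\subseteq\mathbb R^\Omega$ and invertible linear maps $\Phi_t$ satisfy

$$V_t(z')=\Phi_t\big(Q_{zz'}V_{t-1}(z)\big)\qquad\text{for all }z,z'\text{ and }t=1,2,3. \tag{5}$$

We look for a non-constant vector whose multiplication preserves all $V_0(z)$ and $V_1(z)$. Polynomials in that vector then preserve them too, and hence so do the indicators of its level sets.

For $t\le2$, the space $Q_{zz'}V_t(z)$ does not depend on $z$. Therefore $V_t(y)=(Q_{zz'}/Q_{yz'})V_t(z)$ for every $z'$. Compare two values of $z'$ that differ only at $i\in I$. It follows that the vector

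$$\Big(\frac{1-p}{p}\Big)^{2(f_i(z)-f_i(y))}$$

preserves $V_t(z)$. It therefore preserves all the spaces $V_t(\cdot)$, which are coordinatewise multiples of one another. If one of these vectors is non-constant, we are done.

Otherwise each $i\in I$ is of one of two kinds. If the vectors for $i$ all equal $1$, then every member has a constant function as $f_i$. If one of them is a constant other than $1$, then all members have the same $p$ and the same $f_i$. Thus $Q_{zz'}$ is a scalar multiple of a vector $E_{z'}$, namely the product of the factors of the genes of the first kind.

It follows that $V_t(z)=V_t$ is independent of $z$ for $t\le2$. For $t\le1$, the space $E_{z'}V_t=\Phi_{t+1}^{-1}V_{t+1}$ is then independent of $z'$. Hence $((1-p)/p)^{2f_i-1}$ preserves $V_0$ and $V_1$ for each gene $i$ of the first kind. One of these vectors is non-constant, since the members are not all the same. We have proved the following.

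**Lemma 1.** *Under (5), there is a nonempty proper subset $B\subset\Omega$ such that all $V_0(z)$ and $V_1(z)$ are closed under multiplication by $1_B$, and hence also by $1_{\Omega\setminus B}$.*

### 3.2. A stationary PBN as a restarted PBN

Consider two PBNs on the same $n$ genes, with parameters $(\nu,p,q)$ and $(\nu',p',q')$, whose stationary time-series have the same law. Let $I=J$ be the set of all genes, and let $\Omega$ be the disjoint union of the supports of $\nu$ and $\nu'$. If all members carry the same data, then $p=p'$ and $\nu=\nu'$ is a point mass. Assume that they do not.

Let $V(z)$ be the span of the vectors $(\mu_H,\mu'_H)$ over all histories ending in $z$. Write $|v|$ for the sum of the coordinates of $v$. Since the observed laws agree, every $(v,v')\in V(z)$ has $|v|=|v'|$. The map

$$\Phi(v,v')=\big((1-q)v+q|v|\nu,\ (1-q')v'+q'|v'|\nu'\big)$$

preserves both sums, and it is invertible because $q,q'<1$. By (3), $V(z')\supseteq\Phi(Q_{zz'}V(z))$ for all $z,z'$. All these spaces therefore have the same dimension, the inclusions are equalities, and Lemma 1 supplies a set $B$.

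Take a vector $(\mu_H,\mu'_H)\in V(z)$, which is strictly positive. Multiply it by $1_BQ_{zz'}$ and apply $\Phi$. The result lies in $V(z')$, so its two sums are equal, and they are positive. Outside $B$, the result is therefore a positive multiple of $(q\nu,q'\nu')$. Hence $1_{\Omega\setminus B}(q\nu,q'\nu')\in V(z')$.

Exchanging $B$ with its complement and adding, we get $(q\nu,q'\nu')\in V(z')$. Equality of the two sums gives $q=q'$, and so

$$(\nu,\nu')\in V(z)\quad\text{for every }z. \tag{6}$$

For a path $w$ of complete states, put $\ell_w(v,v')=v(Q_w)-v'(Q'_w)$, where $Q'$ uses $p'$. We claim that $\ell_w$ vanishes on $V(w_0)$. For length zero this is the equality of sums. If $w$ consists of $z$ followed by a path $\tilde w$ starting at $z'$, then for $u\in V(z)$,

$$0=\ell_{\tilde w}\big(\Phi(Q_{zz'}u)\big)=(1-q)\,\ell_w(u),$$

because $\ell_{\tilde w}(\nu,\nu')=0$ by (6) and induction. This proves the claim.

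By (6), $\nu(Q_w)=\nu'(Q'_w)$ for all $w$. Thus the two mixtures of Markov chains obtained by never switching coincide. The transition matrix of each component is positive, so it is the almost sure limit of the empirical transition frequencies. That matrix determines the realization and the perturbation probability. We obtain the following theorem.

**Theorem 2.** *Consider two PBNs of the form (1) on the same finite set of genes, with $0<p,p'<1/2$ and $0<q,q'<1$. If their stationary time-series have the same law, then $\nu=\nu'$ and $p=p'$. Moreover, $q=q'$ unless $\nu$ is a point mass.*

**Example 3.** The function sets $\{0,1\}$ and $\{x_2,\bar x_2\}$ for gene 1, with equal selection probabilities, are used in [1] to illustrate non-uniqueness. Give gene 2 the single predictor $0$. Then

$$\mathrm E\big[(-1)^{X_1(0)+X_1(1)}\mid X_2(-1)\ne X_2(0)\big]=\pm(1-q)(1-2p)^2,$$

with a plus sign for the first set and a minus sign for the second. The two values agree only at $q=1$.

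## 4. Relationships between infinite PBNs and their time-series

The dimension count of Section 3 gives no control as $n$ grows. To obtain such control, we now allow countably many genes and assume degree at most $K$. The stationary process need not be unique, and we fix any one. The idea is to detect switches by means of distant genes.

### 4.1. Distant genes as witnesses

Let $f^\circ$ take a most probable value at each entry. For $e=(g,a)$, put

$$D_e=\{f:f_g(a)\ne f_g^\circ(a)\},\qquad \varepsilon_e=\nu(D_e)\le1/2.$$

Fix a partial state $\xi$. For all but finitely many entries, $\mathrm{Pa}(g)$ is disjoint from $\operatorname{dom}\xi$. For these, let $H_e$ prescribe $a$ at times $-1$ and $0$, and $\xi$ at time $0$. Call $e$ *flat* if $\Pr\{F(0)\in D_e\mid H\}$ has the same value $m_e$ for every history $H\subseteq H_e$.

Suppose that infinitely many entries are random and that all but finitely many of them are flat. We derive a contradiction in two cases.

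**Case 1: infinitely many entries have $\varepsilon_e\ge c$, for some $c>0$.**

Choose among them flat entries $e_1,e_2,\dots$ whose genes $g_j$ have pairwise disjoint parent sets. Let $d_j=1_{D_{e_j}}(F(0))$, and let $\hat d_j$ be its majority estimate from the $s$ transitions ending at time $-2$. Put

$$Y_j=1_{H_{e_j}}\,(2\hat d_j-1)(d_j-m_{e_j}).$$

These variables are orthogonal. Indeed, in $\mathrm E[Y_jY_k]$ with $j\ne k$, we may average over $\gamma_{g_k}(0)$ and then use (F2) to replace the resulting function of $d_k$ by a function of $X_{g_k}(0)$. What remains is a linear combination of terms $\mathrm E[1_H(d_j-m_{e_j})]$ with $H\subseteq H_{e_j}$, and these vanish.

Let $\Sigma$ be the event that no switch occurs at times $-s-1,\dots,0$. Since $|Y_j|\le1$, Bessel's inequality gives $\mathrm E[Y_j\mid\Sigma]\to0$. On the other hand, $(2\hat d_j-1)(d_j-m_{e_j})=|d_j-m_{e_j}|$ whenever $\hat d_j=d_j$, and $\mathrm E[\,|d_j-m_{e_j}|\mid\Sigma]\ge c$. By (F1) and (F3),

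$$\mathrm E[Y_j\mid\Sigma]\ge c\,p^{2K+|\xi|}-2\eta(s).$$

For large fixed $s$ this is a positive constant, a contradiction.

**Case 2: for every $c>0$, only finitely many entries have $\varepsilon_e\ge c$.**

Let $e=(g,a)$ run through a sequence of distinct flat random entries. Since the degree is bounded, the genes within a bounded distance of $g$ eventually avoid any fixed finite set. In particular, all their entries $e'$ have $\varepsilon_{e'}=o(1)$. Implied constants below do not depend on $e$. By (F1), $m_e=O(\varepsilon_e)$.

*Deviations from $f^\circ$ are local.* Put $I=\mathrm{Pa}(g)^+$ and $J=I^+$. Let $e'=(h,b)$ with $h\notin I\cup(\operatorname{dom}\xi)^+$, and let $H$ be $H_e$ together with $b$ at time $-2$. This event does not depend on $\gamma_h(-1)$. Flatness and (F2) therefore give

$$\Pr\{H,\ F(-1)\in D_{e'},\ F(0)\in D_e\}=m_e\Pr\{H,\ F(-1)\in D_{e'}\}.$$

The left side is at least $(1-q)p^{3K+|\xi|}\nu(D_e\cap D_{e'})$. Hence

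$$\nu(D_e\cap D_{e'})=O(\varepsilon_e\varepsilon_{e'}). \tag{7}$$

*A limiting identity.* The genes of $I$ have at most $N=2^{K^22^K}$ joint choices of predictors. Put $U=4N+2$. Consider paths $w$ of length $U$, placed at times $-U,\dots,0$, with $\operatorname{dom}w_U=J$ and $\operatorname{dom}w_{t-1}=(\operatorname{dom}w_t)^+$. Let $w_t$ equal $z_t$ on $J$ and zero elsewhere. We fix $z_0=0$, let $z_{U-1}=z_U$ be a fixed extension of $a$, and leave $z_1,\dots,z_{4N}$ free.

Let $A=\operatorname{dom}w_0$, and let $E$ be the event prescribing $w_0$ at time $-U$ and $\xi$ at time $0$. Eventually $A$ contains no gene within $U$ steps upstream of $\operatorname{dom}\xi$. Given the realizations and $X(-U)$, following $w$ and reaching $\xi$ are then independent events. Flatness, applied to the history consisting of $w$ and $\xi$, reads

$$\mathrm E\Big[1_E\,\big(1_{D_e}(F(0))-m_e\big)\prod_{t=1}^UQ_{(w_{t-1},w_t)}(F(t-U))\Big]=0. \tag{8}$$

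Restrict all realizations to $A$. The sequence $F(1-U),\dots,F(0)$ is constantly $f^\circ$ with probability $1-o(1)$.

If $F(0)\in D_e$, then outside an event of probability $o(\varepsilon_e)$ the sequence consists of $t<U$ copies of $f^\circ$ followed by copies of one $f\in D_e$ that equals $f^\circ$ outside $I$. This holds because a fresh draw is independent of the earlier realizations, and because of (7). Let $\varepsilon_e\omega_t(f)$ be the probability that this sequence and $E$ both occur. By (F1), $\omega_t(f)$ lies between two positive constant multiples of $\nu(f)/\varepsilon_e$.

Pass to a subsequence along which the wiring of $A$, the input $a$ and $f^\circ$ are the same up to relabeling, and all the normalized quantities converge. Let $\Omega$ consist of $f^\circ$ and those $f$ for which $\nu(f)/\varepsilon_e$ has a positive limit. These limits sum to one, so $2\le|\Omega|\le N$. The limits of the $\omega_t(f)$, denoted in the same way, are positive on $\Omega\setminus\{f^\circ\}$. Set $\omega_t(f^\circ)=0$ and $\omega_U=0$.

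With $Q_{zz'}$ as in Section 3.1, define

$$\Phi_tv=v+v(f^\circ)\,\omega_t,\qquad v_0=\Phi_01_{\{f^\circ\}},\qquad v_t=\Phi_t(Q_{z_{t-1}z_t}v_{t-1}).$$

Each $\Phi_t$ is invertible. Divide (8) by $\varepsilon_e$, take the limit, and cancel the factors of the genes outside $I$. With $m^*=\lim m_e\Pr\{E\}/\varepsilon_e$, we get

$$\sum_{f\ne f^\circ}v_U(f)=m^*\,v_U(f^\circ)\qquad\text{for all }z_1,\dots,z_{4N}. \tag{9}$$

*The identity is impossible.* For $1\le t\le4N$, let $V_t(z)$ be the span of the vectors $v_t$ with $z_t=z$. Then $V_t(z')\supseteq\Phi_t(Q_{zz'}V_{t-1}(z))$. So every dimension at time $t$ is at least every dimension at time $t-1$, and all lie between $1$ and $N$. Among the $N$ successive groups of four times, there is thus one, starting at $t$ say, in which all dimensions agree.

Lemma 1 applies to this group, and we may assume $f^\circ\in B$. Multiply any $v_t$ by $1_B$, advance it one step, and multiply by $1_{\Omega\setminus B}$. This shows that $1_{\Omega\setminus B}\,\omega_{t+1}\in V_{t+1}(z')$.

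This vector is nonnegative, nonzero, and vanishes at $f^\circ$. All the remaining steps preserve these three properties. By linearity its image at time $U$ must satisfy (9), which is a contradiction.

**Lemma 4.** *If infinitely many entries are random, then for every partial state $\xi$ infinitely many entries are not flat.*

### 4.2. An infinite PBN as a restarted PBN

Consider two stationary PBNs, possibly identical, with the same wiring, the same $p$ and $q$, and the same law of $X$. Let $(\lambda_H,\Lambda)$ denote either $(\mu_H,\nu)$ or $(\mu_H-\mu'_H,\ \nu-\nu')$. In both cases (3) gives

$$\lambda_{Hw}(\theta)=(1-q)\,\lambda_H(Q_w\theta)+q\Pr\{Hw\}\,\Lambda(\theta). \tag{10}$$

Let $G$ be a bounded measurable function, and let $e=(g,a)$ have $\mathrm{Pa}(g)$ disjoint from $\operatorname{dom}\xi$. Suppose that

$$\lambda_H(G)=0\ \text{ if $H$ ends in }\xi,\qquad \lambda_H(\varphi_eG)=0\ \text{ if $H$ ends in }\xi\cup a. \tag{11}$$

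For $Hw\subseteq H_e$, these conditions imply

$$\lambda_{Hw}(\varphi_eG)-(1-\sigma)\lambda_{Hw}(G)+\sigma\lambda_{H\bar w}(G)=0.$$

Expand each term by (10). The terms with the factor $1-q$ cancel by (4). By (2) and (4),

$$(1-\sigma)\Pr\{Hw\}-\sigma\Pr\{H\bar w\}=\mathrm E[1_{Hw}\,\varphi_e(F(0))].$$

Every history contained in $H_e$ is a finite disjoint union of histories of the form $Hw$. Therefore

$$\Lambda(\varphi_eG)=\mathrm E[\varphi_e(F(0))\mid H]\;\Lambda(G)\qquad\text{for all }H\subseteq H_e. \tag{12}$$

Now suppose that (11) holds for all but finitely many entries. If $\Lambda(G)\ne0$, then (12) makes all of these entries flat. By Lemma 4, this is impossible if infinitely many entries are random.

It remains to treat the case in which only a finite set $I$ of genes have random entries under $\nu$. Apply (12) to the difference of the two PBNs, with $G=1$ and $\xi$ empty. Here (11) holds for every entry because the observed laws agree. We obtain $\nu(\varphi_e)=\nu'(\varphi_e)$ for all $e$. So both PBNs use the same fixed predictors outside $I$.

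If $I$ is empty, then $\lambda_H=\Pr\{H\}\Lambda$ and hence $\Lambda(G)=0$. Otherwise put $J=I^+\cup\operatorname{dom}\xi$, and define $V(z)$ for $z\in\{0,1\}^J$ as in Section 3.2. This space is spanned by histories that prescribe all of $J^+$ at time $0$. For such histories, the genes of $J\setminus I$ contribute only a positive scalar to the next step. Thus again $V(z')\supseteq\Phi(Q_{zz'}V(z))$, and the proof of (6) applies unchanged. Taking $z$ to extend $\xi$, we find $\Lambda(G)=0$.

**Lemma 5.** *If the first condition in (11) holds, and the second holds for all but finitely many entries, then $\Lambda(G)=0$.*

### 4.3. Removing the later switches

Fix a bounded measurable function $\theta$ and partial states $z,z'$. Call a path *admissible* if its last two terms extend $z$ and $z'$. Suppose that

$$\lambda_H(Q_w\theta)=0\quad\text{for all $H$ ending in }w_0 \tag{13}$$

holds for all admissible paths of length one.

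Assume (13) for length $L$, and let $w$ be admissible of that length. If $\mathrm{Pa}(g)$ is disjoint from $\operatorname{dom}w_0$, then $\varphi_eQ_w=Q_{w'}$ for an admissible path $w'$ of the same length, obtained by adding $a$ to $w_0$ and $a_g$ to $w_1$. Lemma 5 gives $\Lambda(Q_w\theta)=0$. Then (10) gives (13) for length $L+1$. By induction, the signed measure $M=\theta\Lambda$ annihilates $Q_w$ for every admissible $w$.

We claim that $M=0$. Given $\delta>0$, choose a $\pm1$-valued function $\chi$ of finitely many entries that equals the sign of $M$ outside a set of $|M|$-measure $\delta$. Run a realization $f$ from the zero state for $L$ steps without switching, and estimate $\chi(f)$ by majority votes in the first $L-2$ steps. Let $\psi(f)$ be the expectation of this estimate times the indicator that the last two states extend $z$ and $z'$.

Then $\psi$ is a linear combination of admissible $Q_w$. By (F1) and (F3), for large $L$ it is uniformly within $\delta$ of $\chi\tau$, where the function $\tau$ satisfies $p^{|z|+|z'|}\le\tau\le1$. Writing $\|M\|$ for the total variation norm, we have

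$$0=M(\psi)\ge\big(p^{|z|+|z'|}-\delta\big)\|M\|-2\delta.$$

Letting $\delta\to0$ proves the claim.

We apply this twice. For the difference of the two PBNs, take $\theta=1$ and $z,z'$ empty. Then (13) for length one says that the observed laws agree. For a single PBN, use (2) to interpret (13). This yields the two parts of the following theorem.

**Theorem 6.** *Consider stationary PBNs of the form (1) on countably many genes, with a common wiring of bounded degree and common $p\in(0,1/2)$ and $q\in(0,1)$.*

*(a) The law of $X$ determines $\nu$.*

*(b) Let $\theta$ be bounded and measurable. If $\mathrm E[1_H\,\theta(F(0))]=0$ for all histories that prescribe $z$ at time $-1$ and $z'$ at time $0$, then $\theta=0$ $\nu$-almost surely.*

## 5. Learning from a single time-series

We return to $n$ genes and observe $X(0),\dots,X(T)$, with an arbitrary initial state and realization. The values $p$ and $q$ are known, and the wiring is not. In Sections 5.1–5.3 the degree is at most $K$, and the algorithm has an integer parameter $R\ge K$.

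### 5.1. Typical runs and their limits

Let $Z$, with $|Z|\le1$, be a function of the values and predictors of at most $R$ genes at $R+2$ consecutive times. Let $Z_t$ be its value on the window ending at $t$. Call a run *$R$-typical* if $T\ge3R$ and, for every such $Z$, the average over all windows of

$$Z_t-\mathrm E[Z_t\mid F(s),X(s),\ s<t]$$

has absolute value at most $1/R$.

Each set of $R$ genes has a bounded number of window patterns, and $Z$ is a combination of their indicators. By the Azuma–Hoeffding inequality and a union bound, a run is $R$-typical with probability at least $1-\beta$ once $T\ge C(R,K)\log(n/\beta)$, for $\beta\le1/2$.

Take a sequence of $R$-typical runs of arbitrary networks, with $R\to\infty$, and mark a bounded number of genes in each. Number the marked genes and their ancestors in breadth-first order. Along a diagonal subsequence, the wiring, the finite marginals of $\nu$, and the empirical frequencies of all finite patterns of $(F,X)$ converge. The limiting frequencies are shift-invariant, and by typicality they obey the transition rule of Section 2.1. They therefore define a stationary PBN of degree at most $K$ on countably many genes, which we call a *limit* of the runs.

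### 5.2. The wiring

Write $\hat P$ for empirical frequencies. Let $P\ni i$ be a set of at most $K$ genes, and let $a\in\{0,1\}^P$. Consider the histories $H$ that involve at most $R$ genes and the times $-R,\dots,0$, and that prescribe $a$ at times $-1$ and $0$. Let $\bar H$ be $H$ with $X_i(0)$ flipped. Say that $P$ *passes* for $i$ if there are numbers $c_a\in[0,1]$ such that, for all these $a$ and $H$,

$$\Big|\hat P\{H,X_i(1)=a_i\}-(1-q)\big[(1-\sigma)\hat P\{H\}-\sigma\hat P\{\bar H\}\big]-q\,c_a\hat P\{H\}\Big|\le\frac3R. \tag{14}$$

The estimated parent set of $i$ is the intersection of all passing sets.

On a typical run, $\mathrm{Pa}(i)$ passes with $c_a=\nu(\varphi_e)$, where $e=(i,a)$. Indeed, the first event in (14) has conditional probability

$$1_H\big[(1-q)\varphi_e(F(0))+q\,\nu(\varphi_e)\big]$$

given the process up to time $0$. By (4), the variable $1_H\varphi_e(F(0))-(1-\sigma)1_H+\sigma1_{\bar H}$ has conditional mean zero given the process up to time $-1$. Typicality bounds each of the two resulting errors by $1/R$, and shifting the window by one step costs at most $1/R$.

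Conversely, take a passing set in each of a sequence of typical runs with $R\to\infty$. Mark its genes and pass to a limit in which the $c_a$ also converge. Let $z,z'$ be states of $P\cup\mathrm{Pa}(i)$ that equal $a$ on $P$, and let $e,e'$ be the corresponding entries of gene $i$. In the limit, (14) says that

$$\theta=(1-q)(\varphi_{e'}-\varphi_e)+q\big(\nu(\varphi_{e'})-c_a\big)$$

satisfies the hypothesis of Theorem 6(b). So $\theta=0$ almost surely. The case $z=z'$ gives $\nu(\varphi_{e'})=c_a$, and then the general case gives $\varphi_{e'}=\varphi_e$. Thus in the limit $f_i$ almost surely ignores the genes outside $P$.

Consequently, on typical runs the estimated wiring is contained in the true one. Moreover, the $\nu$-probability that $f_i$ depends on an omitted parent tends to zero as $R\to\infty$, uniformly over networks, typical runs and genes.

### 5.3. The selection probabilities

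Let $S$ be a set of at most $r$ genes, and let $S_\rho$ consist of the genes within $\rho$ steps upstream of $S$ in the estimated wiring. A *local model of range $\rho$* consists of:

- a distribution $\tilde\nu$ of predictors for the genes in $S_{\rho-1}$;
- a shift-invariant joint law of these predictors and the values of $S_\rho$ at $\rho+1$ consecutive times, in which the predictors and values of $S_{\rho-1}$ obey the transition rule with $\tilde\nu$.

For each of the finitely many shapes of $(S,S_\rho)$, fix in advance a finite list of local models. Choose it so that the $X$-marginal of every local model is within $1/\rho$, in total variation, of that of a listed one.

The algorithm finds the largest $\rho\le R$ for which the $X$-marginal of a listed model is within $2/\rho$ of the empirical law. The value $\rho=1$ always qualifies. It outputs the marginal of that model's $\tilde\nu$ on $S$.

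Suppose that for arbitrarily large $R$ some typical run and some $S$ give an error larger than $\varepsilon$. Mark $S$ and take a limit in which the estimated wiring also converges. By Section 5.2, the limiting predictors ignore all omitted parents. The ancestors of $S$ in the estimated wiring therefore form a stationary PBN by themselves.

The restriction of this PBN to each range is a local model, and the empirical laws converge to it. So the selected ranges tend to infinity. Along a further subsequence, the selected local models converge to a second stationary PBN with the same wiring and the same law of $X$. By Theorem 6(a), the two have the same selection probabilities. This contradicts the assumed error, so a single value of $R$ works for all networks.

**Theorem 7.** *Fix $K$, $r$, $\varepsilon>0$, $p\in(0,1/2)$ and $q\in(0,1)$. There are a constant $C$ and an algorithm with the following property. Take any PBN of the form (1) with these $p,q$, with $n$ genes and degree at most $K$, and with any initial state and realization. Let $0<\beta\le1/2$.*

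*Given one time-series of length $T\ge C\log(n/\beta)$, the algorithm uses $O(n^CT)$ arithmetic operations and estimates the joint distribution of the predictor functions of every set of at most $r$ genes. With probability at least $1-\beta$, all the estimates are within $\varepsilon$ in total variation.*

For $K\ge2$ and $\varepsilon<1/2$, the order $\log n$ is necessary. Consider the $n!$ networks in which the genes copy one another according to a permutation. There are $2^{n(T+1)}$ possible observations, so identifying each network with probability at least $1/2$ requires $2^{n(T+1)}\ge n!/2$.

### 5.4. An explicit algorithm for slow switching

We now assume only that $|\mathrm{Pa}(i)|\le K$. Put $\pi=p^{2K}$ and suppose $q\le\pi/20$. Let $\Delta=1+\lceil1/q\rceil$, and define $\alpha$ by $\alpha(1-q)+(1-\alpha)(1-q)^\Delta=1$. Writing $\mathrm E_t$ for expectation given the process up to time $t$, we have for every $\theta$

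$$\alpha\,\mathrm E_t\,\theta(F(t+1))+(1-\alpha)\,\mathrm E_t\,\theta(F(t+\Delta))=\theta(F(t)). \tag{15}$$

Thus a signed choice between two waiting times freezes the realization. Since $0<\alpha-1\le2q/(1-q)$, the number $\Gamma=2\alpha-1$ is at most $1+5q\le e^{\pi/4}$.

*A trial.* We are given $N$ pairs $(g,b)$, where $b$ prescribes at most $2K$ genes, including all parents of $g$. Different pairs with the same $g$ have incompatible $b$. We wish to estimate the probability of an event $\mathcal E$ determined by the values $f_g(b)$.

After waiting $s\ge2$ steps, read the transitions at times $t_1<\dots<t_L$. Each gap is chosen independently, and is $1$ with probability $\alpha/\Gamma$ and $\Delta$ otherwise. For each pair, store the first $m$ outputs of $g$ that are read at input $b$. Let $W$ be $\Gamma^{L-1}$ times $(-1)^{\text{number of long gaps}}$. The trial returns $W$ if every pair has $m$ outputs and their majorities satisfy $\mathcal E$. Otherwise it returns zero.

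Let $G_k(f)$ be the probability that the majorities satisfy $\mathcal E$ when the data stored after $k$ readings are completed by independently perturbed copies of the values $f_g(b)$. Averaging over the perturbations at time $t_k$ turns $G_k(F(t_k))$ into $G_{k-1}(F(t_k))$, whichever inputs occur. Applying (15) to each gap therefore gives

$$\mathrm E[W\,G_L(F(t_L))]=\mathrm E\,G_0(F(t_1)).$$

The right side is within $(1-q)^s+Ne^{-m(1-2p)^2/2}$ of $\nu(\mathcal E)$.

The trial returns $WG_L(F(t_L))$ unless some pair has fewer than $m$ outputs. By (F1), this has probability at most $N2^m(1-\pi/2)^L$. It thus adds at most $N2^me^{-\pi L/4}$ to the bias.

For fixed $K$ and $p$, the total bias is below $\varepsilon/4$ with $m,L=O(\log(N/\varepsilon))$ and $s=O(q^{-1}\log(N/\varepsilon))$. Then $|W|$ is polynomial in $N/\varepsilon$. These bounds hold conditionally on the past. By the Azuma–Hoeffding inequality, the average of $\mathrm{poly}(N/\varepsilon)\log(1/\beta)$ consecutive trials is within $\varepsilon/2$ of $\nu(\mathcal E)$ with probability at least $1-\beta$.

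*The wiring.* For each gene $i$, each set $A$ of at most $2K$ genes, and distinct $b,b'\in\{0,1\}^A$, use trials to estimate $\nu\{f_i(b)\ne f_i(b')\}$ to accuracy $\varepsilon'$. These estimates are valid whenever $A\supseteq\mathrm{Pa}(i)$. Select a set $P$ of at most $K$ genes such that all estimates with $A\supseteq P$ and $b=b'$ on $P$ are at most $\varepsilon'$.

The set $\mathrm{Pa}(i)$ qualifies. Taking $A=P\cup\mathrm{Pa}(i)$ shows that the realizations which do not respect the selected wiring have total probability $\zeta\le2^{4K+1}n\varepsilon'$.

*The realizations.* On a later part of the time-series, run trials with all $N\le n2^K$ entries of the selected wiring. From time $t_1$ on, couple each trial to the PBN in which the omitted inputs are set to zero. The two runs differ with probability at most $(1-q)^s+L\Delta\zeta$. The additional bias is therefore at most

$$\zeta+|W|\big((1-q)^s+L\Delta\zeta\big).$$

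This is below $\varepsilon/2$ for $s=O(q^{-1}\log(n/\varepsilon))$ and an inverse polynomial $\varepsilon'$.

Let $\hat\nu$ be the average over trials of $W$ times the point mass at the decoded realization, with incomplete trials contributing zero. A union bound over the at most $(2^{2^K}+1)^n$ ways of prescribing predictors in the selected wiring costs a factor $O(n)$ in the number of trials. Any other prescription has estimate zero and probability at most $\zeta$.

**Theorem 8.** *Fix $K$ and $p\in(0,1/2)$. Consider a PBN of the form (1) with indegree at most $K$ and known switching probability $0<q\le p^{2K}/20$. From one time-series, started anywhere, one can compute a signed measure $\hat\nu$ such that, with probability at least $1-\beta$,*

$$|\hat\nu(\mathcal E)-\nu(\mathcal E)|\le\varepsilon$$

*for all events $\mathcal E$ that prescribe the predictor functions of any set of genes. The length of the series and the running time are polynomial in $n$, $1/\varepsilon$, $1/q$ and $\log(1/\beta)$.*

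## 6. Benefits of the relationships

### 6.1. Benefits for PBNs

Under the hypotheses of Theorem 7, the rules can be recovered exactly if they are not too rare. If each predictor has selection probability at least $3\varepsilon$, then keeping the estimates above $3\varepsilon/2$ gives all the function sets. For an independent PBN, these sets and their estimated probabilities are the whole model.

For a dependent PBN in which each realization has probability at least $3\varepsilon$, take $r=\lceil1/(3\varepsilon)\rceil$. Thresholding gives the exact restrictions of the realizations to any $r$ genes. Among the sets of at most $r-1$ genes, one with the most distinct restrictions separates all realizations. Adding the other genes to it one at a time reconstructs every realization. For slow switching, Theorem 8 finds all realizations of inverse polynomial probability, however many rarer ones are present.

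### 6.2. Benefits for DBNs

With perturbations of the form (1), the DBN with hidden network functions constructed in [1] is an identifiable latent-variable model, although its hidden node may take exponentially many values. By Theorem 2, the conversion of its observed law into a context-sensitive PBN is unique. In particular, passive observations determine the predicted effect of an intervention that alters one predictor function. At $q=1$ they do not determine even which predictor functions are present.

## 7. Discussion

It was argued in [1] that PBNs describe regulation in more detail than conditional probability tables do. Our results show that this additional detail is observable for every $q<1$ in the model (1), and that in bounded-degree networks the amount of data needed grows only logarithmically with the number of genes.

There are three limitations. First, Theorem 7 rests on compactness. Its constant, which also bounds the exponent of the running time, depends on $K,r,p,q,\varepsilon$ in a way that we have not estimated, so it is not a practical procedure. Second, the learning theorems assume that $p$ and $q$ are known, although Theorem 2 shows that they are identifiable in finite networks (for $q$, provided there are at least two realizations). Third, we do not treat unobserved genes, measurement noise, or the perturbation rule in Eq. (19) of [1].

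The main remaining question is whether the polynomial bounds of Theorem 8, which allow genes with many targets, hold for all $q<1$.

## References

1. Lähdesmäki H, Hautaniemi S, Shmulevich I, Yli-Harja O. Relationships between probabilistic Boolean networks and dynamic Bayesian networks as models of gene regulatory networks. Signal Processing 2006;86(4):814–834.
2. Shmulevich I, Dougherty ER, Kim S, Zhang W. Probabilistic Boolean networks: a rule-based uncertainty model for gene regulatory networks. Bioinformatics 2002;18(2):261–274.
3. Zhou X, Wang X, Pal R, Ivanov I, Bittner ML, Dougherty ER. A Bayesian connectivity-based approach to constructing probabilistic gene regulatory networks. Bioinformatics 2004;20(17):2918–2927.
4. Brun M, Dougherty ER, Shmulevich I. Steady-state probabilities for attractors in probabilistic Boolean networks. Signal Processing 2005;85(10).
5. Akutsu T, Miyano S, Kuhara S. Identification of genetic networks from a small number of gene expression patterns under the Boolean network model. Pacific Symposium on Biocomputing 1999;4:17–28.
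6. Cheng X, Mori T, Qiu Y, Ching WK, Akutsu T. Exact identification of the structure of a probabilistic Boolean network from samples. IEEE/ACM Trans Comput Biol Bioinform 2016;13(6).
7. Akutsu T, Melkman AA. Identification of the structure of a probabilistic Boolean network from samples including frequencies of outcomes. IEEE Trans Neural Netw Learn Syst 2019;30(8).
8. Marshall S, Yu L, Xiao Y, Dougherty ER. Inference of a probabilistic Boolean network from a single observed temporal sequence. EURASIP J Bioinform Syst Biol 2007.
9. Ito H, Amari S, Kobayashi K. Identifiability of hidden Markov information sources and their minimum degrees of freedom. IEEE Trans Inform Theory 1992;38(2).
10. Allman ES, Matias C, Rhodes JA. Identifiability of parameters in latent structure models with many observed variables. Ann Statist 2009;37(6A).
11. Hsu D, Kakade SM, Zhang T. A spectral algorithm for learning hidden Markov models. J Comput System Sci 2012;78(5).
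12. Hulsman R, Balsells-Rodas C, Magliacane S. Identifiable Markov switching models with instantaneous effects and exponential families. arXiv:2606.02231, 2026.
13. Gaitonde J, Moitra A, Mossel E. Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics. Proceedings of STOC 2025.
14. Benjamini I, Schramm O. Recurrence of distributional limits of finite planar graphs. Electron J Probab 2001;6.
15. Temme K, Bravyi S, Gambetta JM. Error mitigation for short-depth quantum circuits. Phys Rev Lett 2017;119:180509.
16. Imani M, Braga-Neto UM. Maximum-likelihood adaptive filter for partially observed Boolean dynamical systems. IEEE Trans Signal Process 2017;65(2).
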